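# When Is Gradient Normalization Optimal? A Square-Root-Logarithmic Threshold for Generalized-Smooth PŁ Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the deterministic guarantees of Yang et al. (2025) can be improved under their own assumptions: global generalized smoothness with exponent $\alpha\in(0,1]$, and a global Polyak-Łojasiewicz (PŁ) condition with exponent $\rho\le2$. For $\rho<2$, only constant functions satisfy both. For $\rho=2$, normalized gradient descent halves an initial gap $\Delta$ in $\mathcal O(\kappa+N)$ queries, where $\kappa=L_0/\mu$ and $N=L_1(\mu\Delta)^{\alpha/2}/\mu$. We prove that, for $N\ge\max\{\kappa,e\}$ and an oracle returning values and gradients, the optimal dimension-free complexity lies between
$$c\,N^{1-C/\kappa^2}\qquad\text{and}\qquad C\,N\exp\big(-c\sqrt{\ln N}/\kappa\big).$$
Hence the rate of normalized gradient descent is optimal up to constants if and only if $\kappa=\Omega(\sqrt{\ln N})$. The upper bound comes from a deterministic extrapolation method, and the lower bound holds for all randomized algorithms. The same threshold governs a classical problem. For $\eta$-stationary points of $G$-Lipschitz, $L$-smooth functions, the rate $n=L\Delta/\eta^2$ of gradient descent is optimal if and only if $G/\eta=\Omega(\sqrt{\ln n})$.

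## 1 Introduction

Generalized smoothness lets the curvature of an objective grow with its gradient norm, and gradient normalization is the standard response. Yang et al. (2025) analyzed adaptively normalized gradient descent (AN-GD) under this condition together with a generalized PŁ inequality. They did not give lower bounds.

Their smoothness inequality is *global and asymmetric*: it holds for every pair of points, with the gradient norm taken at either one. Comparing a point with a minimizer therefore eliminates $L_1$. Combined with PŁ, this shows that gradient norms on a level set differ by at most a factor $\kappa$, however large the curvature is.

This is a severe restriction for lower bounds. The standard hard function of chain length $T$ has gradient norms that differ by a factor of order $\sqrt T$. We are led to two questions.

- *Q1: Can an algorithm exploit the limited range of gradient norms to beat normalization?*
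- *Q2: How large must that range be before no algorithm can?*

### 1.1 Our Contributions

We first show that the two assumptions admit nonconstant functions only when $\rho=2$ (Proposition 1).

We then propose extrapolated normalized gradient descent (EN-GD). It improves the $L_1$-dependent term from $N$ to $N\exp(-c\sqrt{\ln N}/\kappa)$ (Theorem 2). For fixed $\kappa$, the gain eventually exceeds every power of $\ln N$.

Finally, we construct hard functions whose chain length is exponential in the squared range of their gradient norms, and compose them without enlarging that range. This gives the lower bound $cN^{1-C/\kappa^2}$ (Theorem 3). Together the bounds determine exactly when an unbounded speed-up is possible (Corollary 1). They do not determine its precise size.

## 2 Related Work

**Generalized smoothness.** The condition originates with Zhang et al. (2020). The asymmetric form and AN-GD appear in Chen et al. (2023). For $\alpha=1$, normalized and clipped steps find an $\eta$-stationary point in $\mathcal O(\Delta(L_0+L_1\eta)/\eta^2)$ queries (Vankov et al., 2025). Liang and Luo (2026) proved this optimal under local $(L_0,L_1)$-smoothness, without a PŁ condition or a gradient bound.

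**Lower bounds.** Carmon et al. (2020) proved the bound $\Omega(n)$, $n=L\Delta/\eta^2$, using functions with $G/\eta$ of order $\sqrt n$. We reduce this requirement to $\sqrt{\ln n}$ and show that no smaller order suffices. We use their gated chain as a base case, as well as their random rotation and quadratic regularizer. Yue et al. (2023) proved $\Omega(\kappa\ln(\Delta/\epsilon))$ for deterministic methods on smooth PŁ functions. Masiha et al. (2026) treated $\rho<2$ on sublevel sets and showed that the global condition is vacuous under ordinary smoothness. Proposition 1 adapts their ascent argument. Kornowski et al. (2024) proved hardness of local decrease for *nonsmooth* Lipschitz functions.

**Extrapolation.** Repeating the last displacement is the pattern move of Hooke and Jeeves (1961). Our analysis uses the idea that a path in Euclidean space cannot bend at too many scales while keeping its endpoints far apart. This idea underlies Bourgain's (1986) square-root-logarithmic distortion bound for trees. We know of no earlier use of it for the problems below.

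| Task | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Halving the PŁ gap, $N\ge\kappa$ | $\mathcal O(N)$ | $\mathcal O(Ne^{-c\sqrt{\ln N}/\kappa})$ | $\Omega(N^{1-C/\kappa^2})$ |
| Stationarity, Lipschitz and smooth | $\mathcal O(n)$ | $\mathcal O(ne^{-c\eta\sqrt{\ln n}/G})$ | $\Omega(n^{1-C\eta^2/G^2})$ |

## 3 Notations

Norms are Euclidean, $f^*=\inf f$, and vector inequalities are coordinatewise. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. For a function with locally Lipschitz gradient, $\|\nabla^2f(w)\|$ denotes the pointwise Lipschitz constant of $\nabla f$ at $w$. It obeys the usual chain-rule bounds.

A query at $w$ returns $(f(w),\nabla f(w))$. Algorithms may be randomized and may query anywhere. Their output must be a queried point. The *complexity* of a task is the least number of queries that solves it with probability at least $1/2$ for every function in the class, in every dimension.

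## 4 Generalized-Smooth Optimization under the PŁ Condition

The following are Assumptions 1 and 2 of Yang et al. (2025). We take $\alpha\in(0,1]$, since $\alpha=0$ is ordinary smoothness, and we allow $L_1=0$.

**Assumption 1 (Generalized smoothness).** The function $f:\mathbb R^d\to\mathbb R$ is differentiable and bounded below. For all $w,w'$,
$$\|\nabla f(w)-\nabla f(w')\|\le\big(L_0+L_1\|\nabla f(w')\|^\alpha\big)\|w-w'\|.$$

**Assumption 2 (Generalized PŁ).** For some $\mu>0$, $\rho\in(0,2]$ and all $w$, we have $\|\nabla f(w)\|^\rho\ge2\mu(f(w)-f^*)$.

**Proposition 1.** If Assumptions 1 and 2 hold with $\rho<2$, then $f$ is constant.

We therefore set $\rho=2$. Let $T_\epsilon$ be the complexity of reaching $f(w)-f^*\le\epsilon$ under both assumptions and $f(0)-f^*\le\Delta$. Put
$$\kappa=\frac{L_0}{\mu},\qquad N=\frac{L_1(\mu\Delta)^{\alpha/2}}{\mu},$$
and assume $\kappa\ge1$ and $N\ge e$. Both quantities are invariant under rescaling of $f$ and $w$.

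**Lemma 1.** Let Assumption 1 hold.

1. If $\|\nabla f(w)\|\ge\eta$ and $r=\eta/(L_0+L_1\eta^\alpha)$, the *normalized step* $w\mapsto w-r\nabla f(w)/\|\nabla f(w)\|$ decreases $f$ by at least $r\eta/2$.
2. If Assumption 2 also holds with $\rho=2$, then $\|\nabla f(w)\|\le\kappa\sqrt{2\mu(f(w)-f^*)}$ for all $w$.

Both results are proved in Appendix A. Part 1, with $\eta=\sqrt{\mu\Delta}$, shows that normalized steps halve the gap in $\mathcal O(\kappa+N)$ queries. This is the rate we compare against.

**Remark 1.** For $\rho=2$, Theorem 1 of Yang et al. gives a logarithmic count that starts only after a time $T_0$. Our results concern the total cost, including that initial phase.

## 5 Extrapolated Normalized Gradient Descent

Suppose $f(w_0)-f^*\le\Delta$ and $\|\nabla f\|\le G$ on $\{f\le f(w_0)\}$. Fix $\eta\in(0,G]$, take $r$ from Lemma 1, and set
$$n=\frac{\Delta(L_0+L_1\eta^\alpha)}{\eta^2},\qquad K=\frac{2G}{\eta},\qquad M=648K^2,\qquad h=\frac{2}{r\eta}\min\{f,f(w_0)\}.$$
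The *score* of a displacement $v$ from $w$, at horizon $t$, is
$$S_t(w,v)=\frac{h(w)-h(w+v)}{t}-\frac{\|v\|^2}{2r^2t^2}.$$
A run of $t$ normalized steps has score at least $1/2$. The following procedure gives up some score to save a factor of about $2^u$ in queries.

**Procedure Move$(w,j,u)$.** It returns a displacement.

1. If $u=0$, take $3^j$ normalized steps from $w$ and return their sum. If a step would start at a point with $\|\nabla f\|\le\eta$, stop the whole algorithm and output that point.
2. Otherwise, if $Mu^2/j\ge1/2$, return $0$.
3. Otherwise put $t=3^{j-1}$, $a=\frac12-\frac{Mu^2}{j-1}$ and $\omega=\frac{Mu}{j-1}$. Let $v_1=\mathrm{Move}(w,j-1,u)$. Query $w+2v_1$ and compute $s=S_t(w+v_1,v_1)$.
   - *Accept* if $s_+\ge a-\omega/2$. Set $v_2=v_1$ if $s>0$, and $v_2=0$ otherwise. Let $v_3=\mathrm{Move}(w+v_1+v_2,j-1,u-1)$.
   - *Reject* otherwise. Let $v_2=\mathrm{Move}(w+v_1,j-1,u)$ and $v_3=\mathrm{Move}(w+v_1+v_2,j-1,u)$.

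   Return $v_1+v_2+v_3$.

**EN-GD** calls $\mathrm{Move}(w_0,j,\lfloor\sqrt{j/(4M)}\rfloor)$, where $j$ is the least integer with $3^j>8n$.

Either outcome of the test helps. An acceptance frees queries that can be spent on a better third piece. A rejection certifies that the path has turned, which shortens the total displacement and raises the score.

**Theorem 1 (Convergence of EN-GD).** Let Assumption 1 and the bounds above hold, with $n\ge1$. Then EN-GD outputs $w$ with $f(w)\le f(w_0)$ and $\|\nabla f(w)\|\le\eta$ after at most
$$96\,n\exp\Big(-\frac{\eta\sqrt{\ln n}}{160\,G}\Big)$$
queries.

**Theorem 2 (EN-GD under the PŁ condition).** Let Assumptions 1 and 2 hold with $\rho=2$. Restarted EN-GD gives
$$T_{\Delta/2}\le C(\kappa+N)e^{-c\sqrt{\ln N}/\kappa},$$
and, for $\epsilon\le\Delta/2$,
$$T_\epsilon\le C\kappa\ln\frac\Delta\epsilon+\frac C\alpha Ne^{-c\sqrt{\ln N}/\kappa}.$$

The proofs are in Appendix B. The constants make this an asymptotic improvement, and we claim no practical advantage.

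## 6 Lower Bounds and the Optimality Threshold

Let $T_{\rm stat}$ be the complexity of reaching $\|\nabla f\|\le\eta$ for $G$-Lipschitz functions with $L$-Lipschitz gradient and $f(0)-f^*\le\Delta$. Here $\eta\le G$ and $n=L\Delta/\eta^2\ge e$.

**Theorem 3 (Lower bounds).** For all admissible parameters,
$$T_{\Delta/2}\ge cN^{1-C/\kappa^2},\qquad T_{\rm stat}\ge cn^{1-C\eta^2/G^2}.$$

The bounds are informative once $\kappa$, respectively $G/\eta$, exceeds an absolute constant. Combining them with Theorem 2, and with Theorem 1 for $L_1=0$, gives the threshold.

**Corollary 1 (Optimality threshold).** Let $N\ge\kappa$ and $\Lambda=\kappa^{-2}\ln N$. Then
$$c\,e^{c\sqrt\Lambda}\le\frac{N}{T_{\Delta/2}}\le C\,e^{C\Lambda}.$$
The same inequalities hold for $n/T_{\rm stat}$ with $\Lambda=\eta^2G^{-2}\ln n$. In both problems, the possible speed-up is bounded if and only if $\Lambda$ is bounded.

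### 6.1 Proof outline and novelty

The usual hard function adds up $T$ links. All of them can be active at once, which produces gradients of norm $\sqrt T$. We instead measure progress by a smoothed version of
$$\min_k\big\{k+\|(y_{k+1},\dots,y_b)_+\|\big\}.$$
This function is $1$-Lipschitz. Away from its plateaus, the smoothed version has slope $\Omega(1/\sqrt{\ln b})$ (Appendix C). So a gradient range of $\kappa$ supports $b=e^{c\kappa^2}$ plateaus.

Next we place a copy of an existing hard function on each plateau, so that the copy must be solved before the plateau can be crossed (Appendix D). This multiplies the chain length by $b$ and the function range by at most $41b$. It preserves both the upper and the lower gradient bounds *exactly*, so it can be repeated indefinitely. Appendix E turns the result into a function satisfying Assumptions 1 and 2 globally.

## 7 Conclusion

Under the assumptions of Yang et al., and for $N\ge\kappa$, the rate of gradient normalization is optimal precisely when $\kappa=\Omega(\sqrt{\ln N})$. Below this threshold, extrapolation gives an unbounded improvement. It remains open where the best speed-up lies between $e^{c\sqrt\Lambda}$ and $e^{C\Lambda}$.

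## A Proofs of Proposition 1 and Lemma 1

Integrating Assumption 1 gives the descent lemma
$$f(w)\le f(w')+\langle\nabla f(w'),w-w'\rangle+\tfrac12\big(L_0+L_1\|\nabla f(w')\|^\alpha\big)\|w-w'\|^2.\tag{1}$$

**Proof of Proposition 1.** Suppose $f(w')>f^*$, and follow $\dot w=\nabla f/\|\nabla f\|$ from $w'$. The flow has unit speed and stays where $\nabla f\ne0$, so it exists for all time.

The gap $u(t)=f(w(t))-f^*$ increases and satisfies $u'\ge(2\mu u)^{1/\rho}$. Pick $q\in(1/2,1)$ with $q\le1/\rho$. Then $u'/u^q$ is bounded below by a positive number, so $u(t)=\Omega(t^{1/(1-q)})$. This exponent exceeds $2$, whereas (1) gives $u(t)=\mathcal O(t^2)$. ∎

**Proof of Lemma 1.** Let $g=\|\nabla f(w)\|\ge\eta$. The ratio $(L_0+L_1g^\alpha)/g$ is nonincreasing in $g$, so it is at most $1/r$. By (1), the step decreases $f$ by at least $rg/2$.

For part 2 we use the flow argument of Karimi et al. (2016). Along $\dot w=-\nabla f/\|\nabla f\|$, the quantity $\sqrt{2(f-f^*)/\mu}$ decreases at rate at least $1$. So there is a minimizer $w^*$ with $\|w-w^*\|\le\sqrt{2(f(w)-f^*)/\mu}$. Apply Assumption 1 with $w'=w^*$. ∎

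## B Proofs of Theorems 1 and 2

**Lemma 2.** Let $j\ge1$, $0\le u\le j$ and $f(w)\le f(w_0)$, and suppose $w$ has been queried. Then Move$(w,j,u)$ uses at most $2\cdot3^j2^{-u}-1$ queries. Unless it stops the algorithm, it returns $v$ with
$$S_{3^j}(w,v)\ge\big(1/2-Mu^2/j\big)_+.$$

**Proof.** The function $h$ is $K/r$-Lipschitz on $\mathbb R^d$. We use three facts.

(a) If $S_t(w,v)\ge0$, then $\|v\|\le2Krt$. Moreover $v=0$ or $h(w+v)<h(w)$, so all subcalls start in $\{f\le f(w_0)\}$.

(b) On the ball $\|v\|\le2Krt$, the map $v\mapsto S_t(w,v)$ is $3K/(rt)$-Lipschitz.

(c) If three consecutive displacements have scores $s_1,s_2,s_3$ at horizon $t$, expanding the squares gives
$$S_{3t}(w,v_1+v_2+v_3)=\frac{s_1+s_2+s_3}{3}+\frac{\sum_{i<k}\|v_i-v_k\|^2}{18r^2t^2}.$$

We induct on $j$. Case 1 of the procedure follows from Lemma 1, and case 2 is immediate. In case 3 we have $j>2Mu^2$, so $1\le u\le j-1$ and $\omega\le1$. The required score is positive and satisfies
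$$\frac12-\frac{Mu^2}{j}=a+\frac{Mu^2}{j(j-1)}\le a+\frac{\omega^2}{M}.$$
A subcall with parameter $u$ has score at least $a_+$. One with parameter $u-1$ has score at least $a+M(2u-1)/(j-1)\ge a+\omega$.

On acceptance, $s_2=s_+\ge a-\omega/2$. By (c), the total score is at least $a+\omega/6\ge a+\omega^2/M$.

On rejection, $s_2-s\ge\omega/2$. By (a) and (b), $\|v_1-v_2\|\ge\omega rt/(6K)$. By (c), the total score is at least $a+\omega^2/(648K^2)=a+\omega^2/M$.

For the query count put $B=2\cdot3^{j-1}2^{-u}$. Acceptance costs at most $(B-1)+1+(2B-1)$, and rejection at most $3(B-1)+1$. Both are at most $3B-1$. Every endpoint has been queried, so no further queries are needed. ∎

**Proof of Theorem 1.** If the top call returned, its score would be at least $1/4$. Then $h$ would decrease by at least $3^j/4>2n$, which exceeds its range. So the call stops at a required point.

Including the query at $w_0$, the cost is at most $2\cdot3^j2^{-u}\le96n\,2^{-\sqrt{j/(4M)}}$. Now use $j\ge\ln n/\ln3$ and $\sqrt{4M}\le102G/\eta$. ∎

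**Proof of Theorem 2.** In phase $i\ge0$, apply Theorem 1 with
$$\Delta_i=2^{-i}\Delta,\qquad\eta_i=\sqrt{\mu\Delta_i},\qquad G_i=\sqrt2\,\kappa\eta_i.$$
The gradient bound holds by Lemma 1. By PŁ, the output has gap at most $\Delta_i/2$. The parameter $n$ equals $n_i=\kappa+N_i$, where $N_i=2^{-i\alpha/2}N$. Phase $0$ gives the first claim.

Since $\sqrt{\ln N}\le\sqrt{\ln n_i}+1+\ln(N/N_i)$, taking $c\le1/2$ bounds the cost of phase $i$ by
$$C\kappa+C\,2^{-i\alpha/4}Ne^{-c\sqrt{\ln N}/\kappa}.$$
Sum over $\lceil\log_2(\Delta/\epsilon)\rceil$ phases. ∎

## C Two Auxiliary Functions

Fix an integer $b\ge3$. Put $\tau_k=20k$ for $0\le k<b$, and $\tau_b=40b$. For $y\in\mathbb R^b$ define
$$v_i=(y_i-1)_+,\qquad Q_k=\Big(1+\sum_{i>k}v_i^2\Big)^{1/2},\qquad V(y)=-\ln\sum_{k=0}^be^{-\tau_k-Q_k}.$$

**Lemma 3.**

1. We have $0\le V\le40b+1$, $\nabla V\ge0$, $\|\nabla V\|\le1$, $\|\nabla^2V\|\le2$ and $\langle\nabla V,y\rangle\le43b$.
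2. On the set where $y_i\le1$ for all $i>k$, $V$ does not depend on those coordinates, and $V\le\tau_k+1$.
3. If $\|\nabla V(y)\|<1/(13\sqrt{\ln b})$, then some $k$ satisfies $\tau_k\le V(y)\le\tau_k+2$ and $y_i\le3$ for all $i>k$.

**Proof.** The weights $\lambda_k=e^{V-\tau_k-Q_k}$ sum to one, and $\nabla V=\sum_k\lambda_k\nabla Q_k$. Each $Q_k$ is nondecreasing and $1$-Lipschitz, with $1$-Lipschitz gradient. Also $V\le\tau_k+Q_k$ and $Q_k\ge Q_b=1$. This gives part 2 and the first four claims of part 1. For the last claim,
$$\langle\nabla Q_k,y\rangle\le Q_k+\sqrt b,\qquad\sum_k\lambda_kQ_k\le V-\sum_k\lambda_k\ln\lambda_k\le40b+1+\ln(b+1).$$

For part 3, let $k$ be the first index with $Q_k\le2$. If $\lambda_k\ge1/e$, then $V=\tau_k+Q_k+\ln\lambda_k\in[\tau_k,\tau_k+2]$, and $k$ is the required index.

Suppose instead that $\lambda_k<1/e$. For $m>k$ we have $\lambda_m\le e^{1-20(m-k)}$. If $Q_m>80b$, then $\lambda_m\le e^{1-40b}$. Hence $I=\{m:2<Q_m\le80b\}$ has total weight at least $1/2$.

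Let $m_0=\min I$. Set $p_i=v_i/Q_{i-1}$ for $i>m_0$, and $p_i=0$ otherwise. Since $v_i^2=Q_{i-1}^2-Q_i^2$,
$$\|p\|^2\le\sum_{i>m_0}\ln\frac{Q_{i-1}^2}{Q_i^2}\le2\ln(80b)\le10\ln b.$$
For $m\in I$,
$$\langle\nabla Q_m,p\rangle\ge\frac1{Q_m}\sum_{i>m}(Q_{i-1}-Q_i)=1-\frac1{Q_m}\ge\frac12.$$
The other indices contribute nonnegative terms. Thus $\|\nabla V\|\ge1/(4\sqrt{10\ln b})$, contrary to the hypothesis. ∎

Fix a smooth $\vartheta$ with $0\le\vartheta'\le8$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Put
$$\sigma(z)=\frac1{2(1+e^{-z})},\qquad c_0=\sigma'(5),\qquad\zeta(o)=\cos^2\min\{(|o|-3)_+,\pi/2\}.$$
For $o,z\in\mathbb R$ and $a\in[0,1]$, define the *lock*
$$\Phi(o,a,z)=(1-\zeta(o))\,o+\zeta(o)A,\qquad A=a+\vartheta(a)\big(\sigma(o)+\sigma(z)\big)\in[0,2].$$
Thus $\Phi=o$ for $|o|\ge5$, and $|\Phi|\le5$ otherwise. Also $\Phi=a$ when $|o|\le3$ and $a\le1/2$. The second derivatives of $\Phi$ are bounded.

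**Lemma 4.** The partial derivatives of $\Phi$ satisfy
$$\zeta\le\Phi_a\le9,\qquad\sqrt{1-\zeta}\le\Phi_o\le16,\qquad0\le\Phi_z\le1,\qquad|z\Phi_z|\le1.$$

1. If $a\le1/2$, then $\Phi$ does not depend on $z$, $\Phi_a=\zeta$, and $\Phi_o\le15\sqrt{1-\zeta}$.
2. If $a\ge3/4$, then $\Phi_o\ge c_0$. If also $|o|,|z|\le3$, then $\Phi_z\ge c_0$.

**Proof.** We have
$$\Phi_o=1-\zeta+\zeta'(A-o)+\zeta\vartheta(a)\sigma'(o),\qquad|\zeta'|=2\sqrt{\zeta(1-\zeta)}.$$
Where $\zeta'\ne0$ we have $3<|o|<5$, so $|\zeta'|\le\zeta'(A-o)\le7|\zeta'|$. Hence $1-\zeta+\zeta'(A-o)$ lies between $\sqrt{1-\zeta}$ and $15\sqrt{1-\zeta}$. The remaining claims follow from
$$\Phi_a=\zeta\big(1+\vartheta'(a)(\sigma(o)+\sigma(z))\big),\qquad\Phi_z=\zeta\vartheta(a)\sigma'(z),$$
and $\sigma'\ge c_0$ on $[-5,5]$. ∎

## D Long Chains with Bounded Gradients

Call a function $P$ a *$T$-chain* if its coordinates have levels in $\{1,\dots,T\}$ and the following holds for some $\delta\in(0,1]$. For each $0\le m<T$, on the open set
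$$Z_m=\{x:|x_i|<\delta\text{ for all }i\text{ of level}>m\},$$
$P$ does not depend on the coordinates of level greater than $m+1$.

Put $\Gamma=C_1\sqrt{\ln b}$ and, for the rest of the paper, $K=26\Gamma$. Here $C_1\ge26/c_0$ is a large absolute constant. Let $\ell_0\ge2$ be the absolute constant supplied by Lemma 5.

A *$(T,D,\ell)$-block*, with $D\ge\Gamma^2$, is a $T$-chain $P$ with values in $[0,D]$ such that:

- **(B1)** $\nabla P\ge0$ and $\langle\nabla P(x),x\rangle\le20D$.
- **(B2)** $\|\nabla P\|\le K$ and $\|\nabla^2P\|\le\ell$. Where $P>D/2$, we have $\|\nabla P\|\le\Gamma$ and $\|\nabla^2P\|\le\ell_0$.
- **(B3)** $\|\nabla P(x)\|\ge1$ whenever $P(x)\le3D/4$ and $x\ge-2$.
- **(B4)** $P\le D/2$ on $Z_{T-1}$.

**Lemma 5.** There is a $(\lceil\ln b\rceil,\Gamma^2,\ell_0)$-block.

**Proof.** With $T=\lceil\ln b\rceil$, $D=\Gamma^2$ and $x_0=1$, let
$$P(x)=\frac1{c_0}\sum_{i=1}^T\vartheta(x_{i-1})\sigma(x_i)+\int_0^{x_T}\vartheta(t)\big(1-\vartheta(t-\tfrac34D-1)\big)\,dt.$$
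This is a $T$-chain with $\delta=1/2$, where $x_i$ has level $i$. For large $C_1$ the first term is at most $D/8$. The integral is at most $3D/4+2$ and vanishes on $Z_{T-1}$. This gives the range and (B4).

The partial derivatives are nonnegative and bounded by an absolute constant. The Hessian is tridiagonal with bounded entries, which defines $\ell_0$. For large $C_1$ we get $\|\nabla P\|\le C\sqrt T\le\Gamma$ and $\langle\nabla P,x\rangle\le CT+D\le20D$.

For (B3), suppose first that $x_T\ge3/4$. Since $P\le3D/4$, the integrand equals $1$ at $x_T$. Otherwise, the first $i$ with $x_i<3/4$ has $\partial_iP\ge\sigma'(x_i)/c_0\ge1$. ∎

**Lemma 6 (Composition).** From a $(T,D,\ell)$-block $P$ one can construct a block $P^+$ with parameters
$$T^+=b(T+1),\qquad D^+=(40b+1)D,\qquad\ell^+=\max\{\ell,9\ell_0\}+CK^2/D.$$

**Proof.** The variables are $y\in\mathbb R^b$ and $b$ copies $x^0,\dots,x^{b-1}$ of the variable of $P$. Write $\bar y=\Gamma y/D$ and $o_k=V(\bar y)-\tau_k$. For $0\le k<b$, *window $k$* is the set $\{|o_k|<5\}$. These windows are disjoint. Define
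$$P^+=\begin{cases}D\big(\tau_k+\Phi(o_k,a,\bar y_{k+1})\big),\quad a=P(x^k)/D,&\text{in window }k,\\ D\,V(\bar y),&\text{outside all windows.}\end{cases}$$
The formulas agree near the window boundaries, since $\zeta(o)=0$ for $|o|\ge3+\pi/2$. The range lies in $[0,D^+]$; in window $0$ this uses $o_0\ge0$. In every window $P^+<D^+/2$, and
$$\nabla_{x^k}P^+=\Phi_a\nabla P,\qquad\nabla_yP^+=\Gamma(\Phi_o\nabla V+\Phi_ze_{k+1}).\tag{2}$$

*(B1).* All terms in (2) are nonnegative. By Lemmas 3 and 4, the inner product with the argument is at most $(9\cdot20+16\cdot43b+1)D\le20D^+$. The same bound holds outside the windows.

*(B2).* Outside the windows, the gradient norm is at most $\Gamma$ and the Hessian norm is at most $2\Gamma^2/D\le\ell_0$. This covers $\{P^+>D^+/2\}$. In a window with $a\le1/2$,
$$\|\nabla P^+\|^2\le\zeta^2K^2+225(1-\zeta)\Gamma^2\le K^2.$$
In a window with $a>1/2$, we have $\|\nabla P^+\|\le9\Gamma+17\Gamma=K$. The chain rule gives
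$$\|\nabla^2P^+\|\le\Phi_a\|\nabla^2P\|+CK^2/D.$$
The first term is at most $\ell$ if $a\le1/2$, and at most $9\ell_0$ otherwise.

*(B3).* Call a point *steep* if $\Gamma\|\nabla V(\bar y)\|\ge2/c_0$. At any other point, part 3 of Lemma 3 applies. Suppose $P^+\le3D^+/4$ and all coordinates are at least $-2$. There are three cases.

- Outside the windows, $V<\tau_b$, so the point is steep and $\|\nabla P^+\|\ge1$.
- In window $k$ with $a\le3/4$, either $\zeta=1$ or the point is steep. By (2) and (B3) for $P$, $\|\nabla P^+\|^2\ge\zeta^2+4(1-\zeta)\ge1$.
- In window $k$ with $a>3/4$, a steep point has $\Gamma\Phi_o\|\nabla V\|\ge1$. At any other point, $o_k\in[0,2]$ and $\bar y_{k+1}\in[-2,3]$, so $\Gamma\Phi_z\ge\Gamma c_0\ge1$.

*Chain property and (B4).* A coordinate of level $m$ in $x^k$ receives level $k(T+1)+m$. The coordinate $y_{k+1}$ receives level $(k+1)(T+1)$.

Consider $Z_q$ with $q=k(T+1)+m$, $0\le k<b$ and $0\le m\le T$. There $V$ does not depend on $y_{k+1},\dots,y_b$, and $V\le\tau_k+1$. So no window after $k$ is reached. Earlier windows involve only levels at most $q$.

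In window $k$ with $m<T$, the chain property of $P$ applies to $x^k$. Moreover $a\le1/2$ by (B4), so $\Phi$ does not depend on $y_{k+1}$. If $m=T$, then $y_{k+1}$ has level $q+1$, which is allowed. Thus $P^+$ is a chain. Finally, $P^+\le D(\tau_{b-1}+5)\le D^+/2$ on $Z_{T^+-1}$. ∎

Apply Lemma 6 $j$ times, starting from Lemma 5. The increments $CK^2/D$ form a convergent geometric series. We obtain a block with
$$T\ge b^j\ln b,\qquad D\le C(41b)^j\ln b,\qquad K=C\sqrt{\ln b},\qquad K^2\le CD,\qquad\ell\le C.\tag{3}$$

## E Proof of Theorem 3

Let $P$ be a block satisfying (3).

**Step 1: removing stationary points.** Add one coordinate $z$ of level $T+1$. Write $\xi=(x,z)\in\mathbb R^m$, and put
$$\nu(x)=2\sqrt{1+\|(x+\mathbf 1)_-\|^2}-2,\qquad E(\xi)=\nu(x)-D\,\Phi\big(z/D,P(x)/D,0\big).$$
The function $\nu$ is nonnegative, convex, nonincreasing and $2$-Lipschitz, with $\nu(0)=0$. On $Z_{T-1}$ we have $E=\nu-P\ge-D/2$, and $E$ is a $(T+1)$-chain. Everywhere,
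$$c_0\le\|\nabla E\|\le CK,\qquad\|\nabla^2E\|\le C,\qquad|E|\le3\|\xi\|+7D,\qquad E\ge-\max\{z,2D\}.$$

Only the lower gradient bound needs comment. All contributions to $\nabla E$ are nonpositive, so they cannot cancel. If some $x_i<-2$, then $\|\nabla\nu\|\ge1$. Otherwise, if $P\le3D/4$, then $\|\nabla E\|^2\ge\zeta^2+1-\zeta\ge3/4$. In the remaining case, $\Phi_o\ge c_0$.

We also have
$$\langle\nabla E(\xi),\xi\rangle\ge E(\xi)-CD.\tag{4}$$
Indeed, $\langle\nabla\nu,x\rangle\ge\nu$ by convexity. For $|z|\ge5D$ we have $E=\nu-z$. For $|z|<5D$, use (B1), Lemma 4 and $|\Phi|\le5$.

**Step 2: confinement.** Let $U\in\mathbb R^{d\times m}$ have orthonormal columns. Choose a large absolute constant $C_2$, then a large absolute constant $C_3$. Put $R=C_2D$ and
$$\chi(w)=1-\vartheta\Big(\frac{\|w\|}{2C_3R}\Big),\qquad H(w)=\chi(w)E(U^\top w)+\frac{\|w\|^2}{2R}+8D.$$
We have $H(0)\le8D$. At $w=U(0,R)$ we have $H=8D-R/2\le0$. The following properties hold.

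- **(H1)** $\|\nabla H(w)\|\le CK+\|w\|/R$ and $\|\nabla^2H\|\le C$.
- **(H2)** If $H(w)\le D$, then $\|w\|\le2R$ and $\|\nabla H(w)\|\le5$.
- **(H3)** If $H(w)\ge0$, then $\|\nabla H(w)\|^2\ge c(1+H(w)/D)$.

Property (H1) follows from the product rule.

For (H2), $H\le D$ forces $E\le-7D-\|w\|^2/(2R)$. Hence $\|w\|\ge z\ge7D+\|w\|^2/(2R)$, which gives $\|w\|\le2R$. Near such a point, $\chi=1$ and $E=\nu-z$, so $\|\nabla H\|\le2+1+2$.

For (H3), first let $\|w\|\le C_3R$, where $\chi=1$. By (4),
$$\|\nabla H\|^2=\|\nabla E\|^2+\frac2R\langle\nabla E,U^\top w\rangle+\frac{\|w\|^2}{R^2}\ge c_0^2+\frac2R(H-CD)\ge\frac{c_0^2}2+\frac{2H}R.$$
Now let $\|w\|>C_3R$. Using (4) and $\|w\|\,\|\nabla\chi\|\le6$, we get
$$\langle\nabla H,w\rangle\ge\frac{\|w\|^2}R-C\|w\|,\qquad H\le\frac{\|w\|^2}{2R}+C\|w\|,$$
with $C$ independent of $C_3$. For large $C_3$ this gives $\|\nabla H\|\ge\|w\|/(2R)\ge1$ and $H\le\|w\|^2/R$, which proves (H3).

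**Step 3: verifying the assumptions.** Let $\varphi(0)=0$ and $\varphi'(t)=\min\{1,t_+/D\}$. Define
$$f_U=\varphi(H),\qquad\theta=\varphi'(H).$$
Then $\nabla f_U=\theta\nabla H$, $f_U^*=0$ and $f_U(0)\le8D$. Since $f_U\le\theta^2\max\{D,H\}$, property (H3) gives $\|\nabla f_U\|^2\ge cf_U/D$. This is Assumption 2 with $\mu=c/D$.

For any $w,w'$, property (H1) gives
$$\|\nabla f_U(w)-\nabla f_U(w')\|\le|\theta(w)-\theta(w')|\,\|\nabla H(w)\|+C\theta(w')\|w-w'\|.$$
By (H2), $\theta$ is $5/D$-Lipschitz. If $\theta(w)\ne\theta(w')$, one of the two points has norm at most $2R$, so $\|w\|\le2R+\|w-w'\|$. As $|\theta(w)-\theta(w')|\le1$, the first term is at most
$$\frac5D(CK+2)\|w-w'\|+\frac{\|w-w'\|}{R}\le\frac{CK}D\|w-w'\|.$$
By (H3), $\theta(w')\le\theta(w')^\alpha\le C\|\nabla f_U(w')\|^\alpha$. Thus Assumption 1 holds with $L_0=CK/D$ and $L_1=C$.

With initial gap bound $8D$, the instance has invariants
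$$\kappa'\le C\sqrt{\ln b},\qquad N'\le C(41b)^j\ln b.\tag{5}$$

**Step 4: hardness.** Draw $U$ uniformly and fix the algorithm's random seed. Consider a surrogate run in which the $t$-th query is answered after setting all arguments of $E$ of level greater than $t$ to zero.

The $t$-th surrogate query $w_t$ depends only on the columns of $U$ of level less than $t$. Given these, every other column $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By Chebyshev's inequality,
$$\Pr\big(\|w_t\|\le2C_3R,\ |\langle u_i,w_t\rangle|\ge\delta\big)\le\frac{(2C_3R)^2}{\delta^2(d-m)}.$$
Take $d$ large. By a union bound, with probability at least $3/4$ every $t\le T$ satisfies $\|w_t\|>2C_3R$ or $U^\top w_t\in Z_{t-1}$.

On this event the surrogate answers equal the true ones, so the two runs coincide. All $T$ queries then have $H\ge15D/2$, and hence $f_U\ge7D$. Averaging over the seed, some fixed $U$ has this property with probability at least $3/4$. So $T$ queries do not suffice to halve the gap bound $8D$.

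**Step 5: choosing the parameters.** Rescale $f_U$ and $w$ to match $\mu$ and $\Delta$. By (5), the instance belongs to the required class provided
$$\ln b\le c_1\kappa^2,\qquad C_4(41b)^j\ln b\le N,$$
for absolute constants $c_1>0$ and $C_4\ge1$.

Put $j=\lceil\ln N/(c_1\kappa^2)\rceil$, and let $b\ge3$ be the largest integer satisfying the second inequality. Then $b^j\le N$, which implies the first inequality. By maximality and (3),
$$N<2C_4(82b)^j\ln b\le2C_4\,82^jT.$$
If no such $b$ exists, then $N<2C_4\,123^j$, and we use the trivial bound of one query. In both cases,
$$T_{\Delta/2}\ge\frac{N}{2C_4\,123^j}\ge cN^{1-C/\kappa^2}.$$

**Step 6: Lipschitz and smooth functions.** Let $g=2\sqrt{D(D+f_U)}$, so that $\nabla g=\nabla f_U/\sqrt{1+f_U/D}$.

Since $\chi E\ge-CD$, we have $f_U\ge\|w\|^2/(2R)-CD$. Property (H1) therefore gives $\|\nabla g\|\le CK$ everywhere. By (H1) and (H2), $\|\nabla^2f_U\|\le C$, so $\|\nabla^2g\|\le C+CK^2/D\le C$. Also $g(0)-g^*\le4D$.

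Oracles for $g$ and $f_U$ determine each other, so Step 4 applies. At the first $T$ queries we have $\theta=1$ and $f_U\le H$, so (H3) gives $\|\nabla g\|\ge c$. With tolerance $\eta=c/2$, the scale-invariant quantities $G/\eta$ and $L\Delta/\eta^2$ obey the two bounds in (5). Step 5, with $(G/\eta,n)$ in place of $(\kappa,N)$, gives $T_{\rm stat}\ge cn^{1-C\eta^2/G^2}$. ∎
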